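# A Short Proof of the Accuracy of Imputation for Logistic Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic Gaussian process prior on $[0,1]^d$ can be approximated by keeping the Gaussian process at finitely many nodes and imputing it elsewhere by its conditional mean. Tokdar (2007) showed that, under a Hölder condition on the increment variances that is uniform in the covariance parameters, the Kullback-Leibler distance between the exact and approximate predictive densities vanishes as the nodes become dense. His proof needs a tail bound for the supremum of the imputation error. We give a proof that needs only its pointwise variance and two applications of Jensen's inequality. The result is an explicit bound, valid for all samples of a given size. A short further argument allows a Hölder constant that varies with the covariance parameters, provided it has a finite prior moment of an order that grows with the sample size.

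**Keywords and Phrases:** Bayesian nonparametrics, Imputation, Jensen's inequality, Predictive density.

## 1 Introduction

Leonard (1978) and Lenk (1988, 1991) modeled an unknown density by exponentiating a Gaussian process and normalizing the result. The normalizing integral depends on the whole path, which makes the posterior hard to compute. Tokdar (2007) proposed replacing the process by its conditional mean given its values at finitely many nodes. In spatial statistics this construction is called the predictive process (Banerjee et al. 2008).

The theoretical support for the method is Theorem 3.1 of Tokdar (2007). It states that, under a uniform Hölder condition on the increment variances, the predictive densities of the two models merge in Kullback-Leibler distance as the nodes become dense. The original proof bounds the ratio of these densities by exponential moments of the supremum of the imputation error. It then needs a sub-Gaussian tail bound for that supremum, uniform in the covariance parameters and with a scale that tends to zero. For this step it appeals to a chaining inequality (van der Vaart and Wellner 1996, Corollary 2.2.8).

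Tokdar (2011) later gave explicit tail bounds of this kind for processes whose increments have Lipschitz standard deviations. The supremum norm is also the tool used to compare logistic transforms in van der Vaart and van Zanten (2008) and Gautier and Ginsbourger (2021). We know of no earlier proof of the theorem that avoids it.

We show that the supremum is unnecessary. We keep the original reduction to a comparison of marginal likelihoods. Our observation is that, given the values at the nodes, the ratio of the two likelihoods is a negative power of an average of lognormal variables. Jensen's inequality bounds its expectation from below and from above, and each bound involves only one normal variable at a time. No entropy calculation, maximal inequality or tail estimate is needed.

Related devices are well known. Titsias (2009) conditions on inducing variables and applies Jensen's inequality to the residual process to bound a marginal likelihood from below. Burt, Rasmussen and van der Wilk (2020) combine that bound with an upper bound to control sparse approximations in Gaussian regression. Stuart and Teckentrup (2018) bound the posterior error caused by a Gaussian process emulator through moments of the emulator's error. The inequality we use, Lemma A.1, is a routine consequence of convexity. Our contribution is to show that it suffices for this theorem.

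Section 2 sets up the two priors, and Section 3 states the theorem with an explicit bound. Section 4, which is not needed for the theorem, treats Hölder constants that are not uniformly bounded. Section 5 is a brief discussion. Complete proofs are in the Appendix.

## 2 Logistic Gaussian Process Priors and Imputation

Let $\mathcal I=[0,1]^d$. Draw $\gamma$ from a distribution $H$ and, given $\gamma$, let $W$ be a zero mean Gaussian process on $\mathcal I$ with covariance $\sigma_\gamma$. As is implicit whenever paths are integrated, $W$ is taken to be jointly measurable. In Tokdar (2007), $\gamma=(\tau,\beta)$ and $\sigma_\gamma(s,t)=\tau^2\sigma_0(\beta s,\beta t)$, but we do not need this form.

For a finite nonempty set of nodes $T=\{t_1,\dots,t_m\}\subset\mathcal I$, write $\mathbf W_m=(W(t_1),\dots,W(t_m))$. The imputed process and the fineness of the nodes are

$$Z(t)=E(W(t)\mid \mathbf W_m,\gamma),\qquad \delta(T)=\sup_{t\in\mathcal I}\min_j\|t-t_j\|.$$

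Given $\gamma$, $Z(t)$ is a linear function of $\mathbf W_m$. The exact and surrogate priors are the distributions of $f_W$ and $f_Z$, where

$$f_V(t)=\frac{e^{V(t)}}{\int_{\mathcal I}e^{V(s)}\,ds},\qquad V\in\{W,Z\}.$$

The marginal likelihood of $\mathbf u=(u_1,\dots,u_k)\in\mathcal I^k$ is

$$M_V(\mathbf u)=E\prod_{i=1}^k f_V(u_i),$$

and $M_V(\mathbf u\mid\gamma)$ denotes the same expectation taken given $\gamma$. By Bayes' rule, the predictive density for a sample $\mathbf y\in\mathcal I^n$, $n\ge1$, is

$$\hat f_V(t)=E(f_V(t)\mid\mathbf y)=\frac{M_V(\mathbf y,t)}{M_V(\mathbf y)}.\tag{1}$$

We write $K(f,g)=\int f\log(f/g)$ for the Kullback-Leibler distance.

## 3 Accuracy of Imputation: The Result

**Theorem 3.1** *Suppose there are constants $c,q>0$ such that*

$$\sqrt{\operatorname{Var}[W(s)-W(t)\mid\gamma]}\le c\|s-t\|^q\tag{2}$$

*for all $s,t\in\mathcal I$ and all $\gamma\in\operatorname{support}(H)$. Then, for every set of nodes $T$ and every sample $\mathbf y\in\mathcal I^n$,*

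$$K(\hat f_W,\hat f_Z)\le\sup_{t\in\mathcal I}\left|\log\frac{\hat f_W(t)}{\hat f_Z(t)}\right|\le 4(n+1)^2c^2\,\delta(T)^{2q}.\tag{3}$$

*In particular, for each fixed $n$, $K(\hat f_W,\hat f_Z)\to0$ as $\delta(T)\to0$, uniformly in $\mathbf y$.*

**Remark** The hypothesis of Theorem 3.1 of Tokdar (2007) implies (2). The last sentence above is his conclusion, together with the uniformity in $\mathbf y$ noted in the remark that follows his theorem.

**Remark** The proof shows that $c\,\delta(T)^q$ in (3) may be replaced by the largest imputation standard deviation,

$$\kappa=\sup_{\gamma\in\operatorname{support}(H)}\ \sup_{t\in\mathcal I}\sqrt{\operatorname{Var}[W(t)-Z(t)\mid\gamma]}.$$

Tokdar (2011) uses this quantity, for a given covariance, to bound the prior error of imputation. Here it bounds the error in the posterior predictive density.

## 4 Hölder Constants that Depend on the Parameters

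Condition (2) fails when $H$ gives unbounded support to the scale $\tau$, as it does in the examples of Tokdar (2007). The lemma behind Theorem 3.1 also handles this case.

**Theorem 4.1** *Fix $n$. Suppose (2) holds with $c$ replaced by a finite measurable function $c(\gamma)\ge0$ satisfying*

$$\int c(\gamma)^{(n+1)d/q}\,dH(\gamma)<\infty.\tag{4}$$

*Then $\sup_{t}|\log(\hat f_W(t)/\hat f_Z(t))|$, and hence $K(\hat f_W,\hat f_Z)$, tends to $0$ as $\delta(T)\to0$, uniformly in $\mathbf y\in\mathcal I^n$.*

**Example** Take $\sigma_\gamma(s,t)=\tau^2\exp\{-\sum_l\beta_l^2(s_l-t_l)^2\}$. Since $1-e^{-x}\le x$, we may use $q=1$ and $c(\gamma)=\sqrt2\,\tau\max_l\beta_l$. Tokdar (2007) gives $\tau^2$ a gamma prior and the $\beta_l$ priors of extreme value type, all independent. These have finite moments of every order, so (4) holds for every $n$. Convergence is therefore uniform over samples of size $n$, which that paper did not expect for such an $H$.

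## 5 Discussion

Imputation changes the predictive density through averages of the imputation error and through its values at finitely many points. This is why pointwise variances suffice. Both theorems compare priors that share the same $H$ and use deterministic nodes. They do not address the truncation of $H$ or the random choice of nodes in the algorithms of Tokdar (2007), which also lie outside the original theorem. We make no claim that the dependence on $n$ or $\delta(T)$ in (3) is optimal.

## Appendix: Proofs

**Lemma A.1** *Let $\mu$ be a probability measure on $\mathcal I$. Let $G$ be a jointly measurable process such that, for $\mu$-almost every $s$, $G(s)$ is normal with mean zero and variance at most $v$. Then, for $k\ge1$,*

$$e^{-kv/2}\le E\left(\int e^{G}\,d\mu\right)^{-k}\le e^{k^2v/2}.$$

**Proof** The function $x\mapsto x^{-k}$ is convex on $(0,\infty)$. Apply Jensen's inequality to $E$ on the left and to $\mu$ on the right, and use Fubini's theorem:

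$$\left(\int Ee^{G}\,d\mu\right)^{-k}\le E\left(\int e^{G}\,d\mu\right)^{-k}\le\int Ee^{-kG}\,d\mu.$$

Now use $Ee^{aG(s)}\le e^{a^2v/2}$ with $a=1$ and $a=-k$. ∎

**Proof of Theorem 3.1** Put $\varepsilon=c\,\delta(T)^q$ and $X=W-Z$. Given $\gamma$, the zero mean Gaussian process $X$ is uncorrelated with $\mathbf W_m$, and hence independent of it. The conditional mean $Z(t)$ predicts $W(t)$ in mean square at least as well as the value of $W$ at the nearest node does, so (2) gives $\operatorname{Var}[X(t)\mid\gamma]\le\varepsilon^2$.

Fix $\mathbf u\in\mathcal I^k$ and set $G(s)=X(s)-k^{-1}\sum_iX(u_i)$. Since $f_W=e^Xf_Z/\int e^Xf_Z$, we have

$$\prod_{i=1}^kf_W(u_i)=\left(\int_{\mathcal I}e^{G(s)}f_Z(s)\,ds\right)^{-k}\prod_{i=1}^kf_Z(u_i).$$

Given $(\mathbf W_m,\gamma)$, the density $f_Z$ is fixed, and $G(s)$ is normal with mean zero and standard deviation at most $2\varepsilon$. Apply Lemma A.1 conditionally, with $\mu(ds)=f_Z(s)\,ds$ and $v=4\varepsilon^2$, and then average over $(\mathbf W_m,\gamma)$. This gives

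$$e^{-2k\varepsilon^2}M_Z(\mathbf u)\le M_W(\mathbf u)\le e^{2k^2\varepsilon^2}M_Z(\mathbf u).\tag{5}$$

Using (5) in (1), with $\mathbf u=(\mathbf y,t)$ and with $\mathbf u=\mathbf y$, we get

$$\left|\log\frac{\hat f_W(t)}{\hat f_Z(t)}\right|\le2(n+1)^2\varepsilon^2+2n^2\varepsilon^2\le4(n+1)^2\varepsilon^2.$$

Finally, $K(\hat f_W,\hat f_Z)$ is the average of this log ratio under $\hat f_W$. ∎

**Remark** The integrability that is tacitly assumed in Tokdar (2007) is automatic under (2). Given $\gamma$, both $W$ and $Z$ have bounded variance on $\mathcal I$, so their normalizing integrals have finite conditional means. Next apply Lemma A.1 given $\gamma$, with Lebesgue measure and $G(s)=W(s)-k^{-1}\sum_iW(u_i)$, whose variance is at most $c^2d^q$. This yields

$$e^{-kc^2d^q/2}\le M_W(\mathbf u\mid\gamma)\le e^{k^2c^2d^q/2}.\tag{6}$$

Hence $M_W(\mathbf u)$ is positive and finite, and by (5) so is $M_Z(\mathbf u)$.

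**Proof of Theorem 4.1** By (1), it suffices to show that $M_Z(\mathbf u)/M_W(\mathbf u)\to1$ uniformly in $\mathbf u\in\mathcal I^k$, for $k=n$ and $k=n+1$. For each fixed $\gamma$, (5) and (6) hold for the conditional marginal likelihoods with $c=c(\gamma)$. In particular,

$$M_W(\mathbf u)\ge a:=\int e^{-kc(\gamma)^2d^q/2}\,dH(\gamma)>0.$$

We next improve the upper bound in (6) to one that is polynomial in $c(\gamma)$. Let $V$ be $W$ or $Z$. Conditional expectation does not increase variance, so the increments of $Z$ obey the same bound as those of $W$. Put $r=(1+c(\gamma))^{-1/q}\le1$, and let $\mu_i$ be the uniform distribution on a cube of side $r$ that contains $u_i$ and lies in $\mathcal I$. Then

$$\frac1{f_V(u_i)}\ge r^d\int e^{V(s)-V(u_i)}\,d\mu_i(s).$$

On this cube, the exponent has conditional variance at most $c(\gamma)^2r^{2q}d^q\le d^q$. The inequality of arithmetic and geometric means and Lemma A.1 now give

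$$M_V(\mathbf u\mid\gamma)\le\frac1k\sum_{i=1}^kE\big(f_V(u_i)^k\mid\gamma\big)\le B(\gamma):=e^{k^2d^q/2}(1+c(\gamma))^{kd/q}.$$

By (4), $B$ is $H$-integrable.

For $x,x'>0$ we have $|x-x'|\le\max(x,x')\min\{1,|\log(x/x')|\}$. Apply this to $M_W(\mathbf u\mid\gamma)$ and $M_Z(\mathbf u\mid\gamma)$, use the conditional form of (5), and integrate over $\gamma$:

$$\left|\frac{M_Z(\mathbf u)}{M_W(\mathbf u)}-1\right|\le\frac1a\int B(\gamma)\min\{1,\,2k^2c(\gamma)^2\delta(T)^{2q}\}\,dH(\gamma).$$

The right side does not depend on $\mathbf u$, and it tends to $0$ with $\delta(T)$ by dominated convergence. ∎
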